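\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Distributed Computation of Hamiltonian Cycles in Pseudorandom Graphs in Subpolynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized distributed algorithm that finds a Hamiltonian cycle, with high probability, in every $n$-node $d$-regular graph whose nontrivial eigenvalues are at most $d/C$ in absolute value, where $C$ is a large absolute constant. It takes $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ rounds in the CONGEST model. The graph need not be random, and its degree may be constant. Earlier algorithms of comparable speed for sparse networks needed a random graph whose average degree is a large multiple of $\log n$. Our bound also holds for $G(n,p)$ down to the sharp Hamiltonicity threshold, and for the random graph process at the moment its minimum degree becomes two. On a PRAM, the algorithm has depth $n^{o(1)}$ and work $m\,n^{o(1)}$ for a graph with $m$ edges.
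\end{abstract}

\section{Introduction}

A Hamiltonian cycle (HC) of a network is a ring through all of its nodes that uses only existing links. We ask how quickly the nodes can find such a ring when each link carries $O(\log n)$ bits per round. On arbitrary networks, even deciding whether an HC exists takes $\tilde\Omega(n^2)$ rounds \cite{bacrach}. Any fast algorithm must therefore assume something about the network.

For sparse networks, the assumption so far has been that the network is the random graph $G(n,p)$. Chatterjee, Fathi, Pandurangan and Pham \cite{cfpp}, improving on \cite{levy}, gave an $\tilde O(1/p)$-round algorithm for $p=c\ln n/n^{\delta}$. They asked what can be done at the Hamiltonicity threshold and on graphs that are not random, and they proposed random regular graphs as a further target. Turau \cite{turau} obtained $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. Ghaffari and Li \cite{gl} obtained $2^{O(\sqrt{\log n})}$ rounds for $p\ge c\ln n/n$ with $c$ a large constant. All of these algorithms rely on the independence of the edges, and none applies to bounded degrees.

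A deployed network is one fixed graph, often of bounded degree, and what is usually known about it is that it expands. An \emph{$(n,d,\lambda)$-graph} is a $d$-regular graph on $n$ nodes in which every adjacency eigenvalue other than the first has absolute value at most $\lambda$. Krivelevich and Sudakov \cite{ks} conjectured that $\lambda\le d/C$ forces an HC. This was proved twenty years later by Dragani\'c, Montgomery, Munh\'a Correia, Pokrovskiy and Sudakov \cite{dmmps}, using a long sequence of path rotations, each depending on the earlier ones. We show that under the same hypothesis the network can find the cycle itself in subpolynomial time. Throughout,
\[
Q=2^{O(\sqrt{\log n\log\log n})}=n^{o(1)},
\]
and ``whp'' means with probability at least $1-n^{-c}$ for a constant $c>0$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ and a randomized CONGEST algorithm that, on every $(n,d,\lambda)$-graph with $d\ge1$ and $\lambda\le d/C$, finds a Hamiltonian cycle whp in $Q$ rounds. On a PRAM, the cycle can be found whp with depth $Q$ and work $mQ$, where $m$ is the number of edges.
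\end{theorem}

The probability is over the choices of the algorithm only. The theorem applies to all nonbipartite Ramanujan graphs of large enough degree. By Friedman's eigenvalue bound \cite{friedman}, it also applies, with probability $1-o(1)$, to random regular graphs of large enough constant degree. For the class of graphs in Theorem~\ref{thm:main}, we know of no earlier distributed algorithm with $o(n)$ rounds, and of no earlier sequential algorithm with almost linear running time. We do not use the existence theorem of \cite{dmmps}, so the analysis also gives another proof of the Krivelevich--Sudakov conjecture.

The algorithm tolerates unequal degrees and prescribed edges. As a result it works on random graphs as soon as they become Hamiltonian.

\begin{theorem}\label{thm:random}
Let $G$ be either $G(n,p)$ with $np\ge\ln n+\ln\ln n+\omega(1)$, or the random graph process stopped when its minimum degree first equals two. With probability $1-o(1)$, a CONGEST algorithm finds a Hamiltonian cycle of $G$ in $Q$ rounds.
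\end{theorem}

This answers the threshold question of \cite{cfpp}, and Problem~25 of \cite{friezebib}, at the lowest possible density. In the range that \cite{gl} covers, the bound of \cite{gl} is better than ours by a factor $\sqrt{\log\log n}$ in the exponent.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:related} credits the techniques we build on. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:random} proves Theorem~\ref{thm:random}, and Section~\ref{sec:conc} lists open questions.

\subsection{Distributed Computing Model}\label{sec:model}

The network is a simple connected graph $G=(V,E)$ with $n$ nodes and $m$ edges. Nodes have distinct $O(\log n)$-bit identifiers and private random bits, and they know $n$ and $m$. In each synchronous round of the CONGEST model, a node may send $O(\log n)$ bits over each incident edge. At the end, every node must know its two edges on the cycle.

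We describe the algorithm for a randomized CRCW PRAM and transfer it to the network by the following theorem. Here $\tau_{\rm mix}$ is the number of steps after which the lazy random walk is within a factor $1\pm1/n$ of its stationary distribution at every node.

\begin{fact}[{Ghaffari and Li \cite[Theorem 13]{gl}}]\label{fact:gl}
A CRCW PRAM algorithm on the adjacency lists of $G$ that uses $2m$ processors, $t$ steps and $\tilde O(mt)$ memory can be simulated whp on the network $G$ in $t\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ CONGEST rounds. If the output is a subgraph, each node learns its incident edges in it.
\end{fact}

An extra input word held by a node can be written to the simulated memory in one step. We call a PRAM computation \emph{fast} if it has depth $Q$ and work $mQ$. It can then be scheduled in $Q$ steps on $2m$ processors. A sequence of $Q$ fast computations is fast. So are sorting, list ranking, and breadth-first search to depth $O(\log n)$.

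\subsection{Other Related Work}\label{sec:related}

Rotations are due to P\'osa \cite{posa}. Angluin and Valiant \cite{av} turned random rotations into a fast sequential algorithm for $G(n,p)$, and \cite{cfpp} distributes that algorithm. The result of \cite{gl} simulates a parallel algorithm for $G(n,p)$ from \cite{crt}. That the random graph process is Hamiltonian at minimum degree two was shown in \cite{bollobas,aks}. For dense worst-case networks, Biermann, Levi and Medina \cite{blm} find a Hamiltonian path in $O(\log n)$ rounds under Dirac's condition. For existence of an HC under a smaller spectral gap and polylogarithmic degree, see \cite{bj,muyesser}.

Several of our ingredients are known. Reserving a switching structure that can later close any pairing of paths into one cycle is the sorting network method of \cite{hmmp,dmmps}. Our router is a variant of the Hamilton router of Bowtell, Montgomery, M\"uyesser and Pokrovskiy, with switches built from even cycles; both are presented in \cite{muyesser}. Linking prescribed pairs by a flow followed by random walks is the approach of Broder, Frieze and Upfal \cite{bfu}. Removing the short cycles of a cycle cover before merging the rest appears in \cite{frieze88}. Replacing low-degree nodes by prescribed edges is standard, see for example \cite{cciw}. The new parts are the parallel covering algorithm of Section~\ref{sec:cover} and the stitching of two disjoint regions in Phase~3.

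\section{The Algorithm for Expanders}\label{sec:alg}

We work with a class of graphs that is closed under taking suitable induced subgraphs. Let $A$ be the adjacency matrix of $G$, let $J$ be the all-ones matrix, and let $\|\cdot\|$ denote the Euclidean and operator norms.

\begin{definition}
A graph $G$ is a \emph{$(d,\beta,\epsilon)$-expander}, for $d>0$, if all its degrees lie in $[d,\beta d]$ and $\|A-pJ\|\le\epsilon d$ for some real $p$. A set $L\subseteq V$ is \emph{rich} if every node of $G$ has at least $d$ neighbors in $L$.
\end{definition}

\begin{theorem}\label{thm:general}
For every $\beta\ge1$ there is $\epsilon>0$ such that the following holds. Let $G$ be a $(d,\beta,\epsilon)$-expander. Let $M$ be a set of disjoint pairs of nodes, not necessarily edges of $G$, such that $V\setminus V(M)$ is rich. Then a Hamiltonian cycle of $G+M$ containing all of $M$ can be found whp by a fast PRAM algorithm, and in $Q$ CONGEST rounds on $G$.
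\end{theorem}

Theorem~\ref{thm:main} is the case $\beta=1$, $p=d/n$, $M=\emptyset$. We call the pairs of $M$ \emph{forced} edges. From now on $\beta$ is fixed, hidden constants may depend on it, and $\epsilon$ is small enough in terms of $\beta$. We put
\[
b=8\beta,\qquad \ell=\lceil\log_2n\rceil .
\]

The algorithm has to overcome two obstacles. The first is that rotations interfere. A single rotation never splits off a cycle, but two simultaneous rotations on the same path can. We allow this, and only insist that the new cycles be longer than the ones being removed. A longer cycle can be opened in more places. Rotations that start from it are therefore more spread out, and can be kept further apart. This reduces the number of pieces from $n$ to $n^{o(1)}$.

The second obstacle is closing the last few paths into one cycle. Each endpoint can be rotated to linearly many positions, but moving one endpoint disturbs the moves of the other. We avoid this by covering two disjoint regions separately, and always joining an endpoint in one region to an endpoint in the other. In the first region every path stays attached to a router. No cycle can then miss the router, and the router merges all cycles at the end.

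\subsection{High-Level Description}

The parameter $K=2^{O(\sqrt{\log n\log\log n})}$, with $K\ge2$, comes from Theorem~\ref{thm:cover} below.

\begin{enumerate}
\item[] \textbf{Phase 1.} Split $V\setminus V(M)$ into sets $U,Y_0,W_0,\dots,W_4$, each holding a constant fraction of every neighborhood. Cover $G[U]$ by $2K$ disjoint paths.
\item[] \textbf{Phase 2.} Inside $W_0\cup\dots\cup W_4$, build a router on a set $Z$ of $n^{o(1)}$ nodes. It is attached to one end of each of the $2K$ paths.
\item[] \textbf{Phase 3.} Cover $Y=V\setminus(U\cup Z)$. By rotations in $U$ and in $Y$, turn this cover into $K$ paths whose ends are joined to the free ends of the paths in $U$.
\item[] \textbf{Phase 4.} Set the switches of the router so that a single cycle remains.
\end{enumerate}

\subsection{The Rotation Walk}

For a nonnegative vector $\mu$ on $V$, let $|\mu|$ be the sum of its entries. For a rich set $L$, let $P_L\mu$ be the vector obtained by moving the mass at each node to a uniformly random neighbor in $L$.

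\begin{lemma}\label{lem:basic}
Let $G$ be a $(d,\beta,\epsilon)$-expander and let $L$ be rich.
\begin{enumerate}
\item[(a)] $d/2\le pn\le2\beta d$ and $n>d\ge1/\epsilon$.
\item[(b)] $\|P_L\mu\|\le\epsilon\|\mu\|+2\beta|\mu|/\sqrt n$ for all $\mu\ge0$. Every $X\subseteq V$ has at least $\min\{|X|/(4\epsilon^2),\,n/(16\beta^2)\}$ neighbors in $L$.
\item[(c)] Any two sets of more than $2\epsilon n$ nodes are joined by an edge.
\item[(d)] $\tau_{\rm mix}=O(\log n)$.
\item[(e)] If $X\supseteq L$, then $|X|\ge n/\beta$ and $G[X]$ is a $(d,\beta,\epsilon)$-expander.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The quadratic form of $A-pJ$ at the all-ones vector shows that $pn$ is within $\epsilon d$ of the average degree. At $e_u-e_v$, for an edge $uv$, it shows that $\epsilon d\ge1$.

(b) Entrywise, $P_L\mu\le A\mu/d$, and $\|A\mu\|\le\epsilon d\|\mu\|+p\sqrt n\,|\mu|$. For the second claim, take $\mu$ uniform on $X$. A probability vector supported on $s$ nodes has norm at least $s^{-1/2}$.

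(c) We have $\one_X^{\sf T}A\one_{X'}\ge p|X||X'|-\epsilon d\sqrt{|X||X'|}$, which is positive by (a).

(d) Let $|X|\le n/2$. If $|X|\le n/(8\beta)$, then $\one_X^{\sf T}A\one_X\le(1/4+\epsilon)d|X|$, so at least $d|X|/2$ edges leave $X$. Otherwise the inequality in (c) shows that at least $d|X|/4-\epsilon dn/2\ge d|X|/8$ edges leave $X$. The conductance is thus at least $1/(8\beta)$, and Cheeger's inequality applies.

(e) Counting the edges at $L$ gives $\beta d|L|\ge dn$. Passing to a principal submatrix does not increase the norm.
\end{proof}

By (a), we may assume that $n$ and $d$ are large.

Let $H$ be a multigraph on $V$ with maximum degree at most two, where a loop counts twice. Its edges need not belong to $G$. Let $x_0$ have degree at most one in $H$. Let $L$ be a rich set, the \emph{landing set}, all of whose nodes other than $x_0$ have positive degree in $H$. A \emph{rotation walk} modifies $H$ and moves a \emph{head}, which starts at $x_0$ and always has degree at most one. It keeps a stack of the rotations that are in effect. In one step, the head $x$ picks a uniformly random $G$-neighbor $y\in L$, and one of two things happens.

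\begin{itemize}
\item \emph{Backtrack.} If $y=x_0$, undo all rotations. Otherwise, if $y\in\{y',z'\}$ for a rotation $(y',z')$ on the stack, undo everything after the first such rotation. The head is then $z'$.
\item \emph{Rotate.} In all other cases $y$ still has its original edges. Add the edge $xy$, delete one of the original edges $yz$ at $y$, push $(y,z)$ on the stack, and make $z$ the head. If $y$ was on the path ending at $x$, the deleted edge must be the one leading from $y$ towards $x$. Otherwise it may be chosen by any rule that depends on the past.
\end{itemize}

Let $x_s$ be the head after $s$ steps. The walk creates no cycle and deletes only edges that meet $L$. Its net effect on degrees is to add one at $x_0$ and subtract one at the current head.

\begin{lemma}\label{lem:walk}
Let $\mathcal E$ be an event determined by the first $s$ steps, and put $\mu_t(v)=\Pr(\mathcal E\text{ and }x_t=v)$. For $t\ge s$,
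\begin{equation}\label{eq:spread}
\|\mu_t\|\le4^{s-t}\|\mu_s\|+b\Pr(\mathcal E)/\sqrt n .
\end{equation}
In particular, the law of $x_s$ has norm at most $4^{-s}+b/\sqrt n$, and the law of $x_\ell$ has norm at most $2b/\sqrt n$. Any probability vector of norm at most $2b/\sqrt n$ has at least $n/(16b^2)$ entries that are at least $1/(2n)$.
\end{lemma}

\begin{proof}
Let $\widehat H(v,w)=1$ if $v=w$ or $v$ and $w$ are adjacent in the original $H$, and let $\widehat H(v,w)=0$ otherwise. Then $\|\widehat H\|\le3$. In both kinds of step, the new head $z$ satisfies $\widehat H(y,z)=1$. Hence $\mu_{t+1}\le\widehat HP_L\mu_t$ entrywise for $t\ge s$. By Lemma~\ref{lem:basic}(b), with $3\epsilon\le1/4$,
\[
\|\mu_{t+1}\|\le\tfrac14\|\mu_t\|+6\beta\Pr(\mathcal E)/\sqrt n .
\]
Iterating gives \eqref{eq:spread}. For the last claim, the entries that are at least $1/(2n)$ have total mass at least $1/2$. Now apply the Cauchy--Schwarz inequality.
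\end{proof}

\subsection{The Cover Algorithm}\label{sec:cover}

A \emph{cover} is a $2$-regular multigraph $F$ on $V$ that contains the forced edges. Each of its other edges is labeled either \emph{real}, in which case it is a copy of an edge of $G$, or \emph{fake}. The \emph{defects} of a cover are its fake edges and its cycles.

\begin{theorem}\label{thm:cover}
Let $G$ be a $(d,\beta,\epsilon)$-expander in which $L=V\setminus V(M)$ is rich. A fast algorithm finds whp a cover with at most $K=2^{O(\sqrt{\log n\log\log n})}$ defects.
\end{theorem}

\subsubsection{Classes and patches}
Set
\[
\kappa=\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,\quad R=\lceil(n+1)^{1/\kappa}\rceil,\quad\gamma=12\ell,\quad k=\lceil\log_2(8\gamma^\kappa)\rceil,\quad g=2^k,
\]
\[
c=1/(384b^3),\quad C_0=27b\,c^{-3/2},\quad\Lambda_t=C_0^{\,t+1}\ell,\quad K_0=R\Lambda_k^2\ell .
\]
Each of $R$, $g$, $\Lambda_k$ and $K_0$ is $2^{O(\sqrt{\log n\log\log n})}$.

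Fake edges are the defects of \emph{class} $0$. For $1\le i\le\kappa$, the cycles with length in $[R^{i-1},R^i)$ are the defects of class $i$. Let $n_i$ be the number of defects of class $i$.

Each iteration works on one class $i$ of the current cover $F$, with \emph{radius} $T=R^i$. Its \emph{seeds} are the fake edges if $i=0$, and the unforced edges of the class-$i$ cycles if $i\ge1$. Let $N$ be the number of seeds. Since the forced edges form a matching, at least half the edges of any cycle are unforced. So in both cases
\begin{equation}\label{eq:TN}
N\le n\qquad\text{and}\qquad T/N\le2R/n_i .
\end{equation}

A \emph{patch} $u$ of \emph{level} $t$ deletes a set $D_u$ of unforced edges from $F$ and adds $|D_u|-1$ new real edges. An added edge counts as new even if it is parallel to a deleted one. The resulting multigraph $F_u$ must satisfy three conditions:
\begin{enumerate}
\item[(P1)] $F_u$ has maximum degree at most two.
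\item[(P2)] Every cycle of $F_u$ that contains a new edge is longer than $T$.
\item[(P3)] $D_u$ contains $2^t$ seeds at pairwise $F$-distance more than $T$.
\end{enumerate}
By (P1), $F_u$ consists of one path, possibly a single node, and some cycles. The \emph{footprint} $S_u$ is the set of endpoints of the edges in $D_u$. It contains both ends of the path and all endpoints of new edges. Two patches \emph{conflict} if their footprints are at $F$-distance at most $T$. Patches that do not conflict have disjoint footprints and can be applied together.

The \emph{load} of a nonempty list of patches is the vector $h$ in which $h(v)$ is the fraction of the patches whose footprint contains $v$. A nonempty list of level-$t$ patches is \emph{light} if $\|h\|\le\Lambda_t/\sqrt N$.

\subsubsection{The algorithm}
\mbox{}

\smallskip
\noindent\textbf{Procedure} \textsc{Double}$(\mathcal L)$.
\begin{enumerate}
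\item Draw $2n$ independent \emph{samples}. For each one, pick a uniformly random patch $u\in\mathcal L$ and run a rotation walk of $\ell$ steps on $F_u$, with landing set $L$, from a fixed end of its path.
\item Send each of the first $n$ samples to a uniformly random $G$-neighbor of its head. Send each of the other $n$ samples to its head.
\item At each node that receives samples of both kinds, take the lowest-numbered sample of each kind. If the two do not conflict, \emph{join} them: apply both and add the edge between their heads. Return the list of joined pairs.
\end{enumerate}

\smallskip
\noindent\textbf{Algorithm} \textsc{Cover}$(G,M)$.
\begin{enumerate}
\item Let $F$ consist of a fake loop at each node of $L$, the forced edges, and a fake edge parallel to each forced edge.
\item Choose the class $i$ that maximizes $\gamma^{-i}n_i$. If $n_i<K_0$, return $F$.
\item Let $\mathcal L_0$ be the list of the $N$ patches that delete a single seed.
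\item For $t=0,\dots,k-1$, repeat $\mathcal L_{t+1}\gets\textsc{Double}(\mathcal L_t)$ until $\mathcal L_{t+1}$ is light.
\item Draw $q=\lfloor n_i/(12R\Lambda_k^2)\rfloor$ patches from $\mathcal L_k$, independently and uniformly. Discard every patch that conflicts with another drawn patch. Apply the rest to $F$, and for each of them add a fake edge between the two ends of its path. Go to Step~2.
\end{enumerate}

\subsubsection{Analysis}
We fix one iteration, so $n_i\ge K_0$. The list $\mathcal L_0$ is light, because its load has sum at most $2$ and entries at most $2/N$.

\begin{lemma}\label{lem:patch}
Every member $u$ of $\mathcal L_t$ is a patch of level $t$ with $|D_u|+\ell\le3\cdot2^t\ell$. Step~5 produces a cover. Every cycle of length at most $T$ created in Step~5 contains one of the fake edges added in that step.
\end{lemma}

\begin{proof}
A rotation walk keeps the number of edges, deletes no forced edge and creates no cycle. So a sample is again a patch of the same level, with at most $\ell$ further deleted edges.

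Suppose we apply pairwise nonconflicting patches, and add some further edges between footprint nodes. Consider a cycle of length at most $T$ in the result. Two consecutive footprint nodes on it are connected either by a new edge or by a path of $F$ of length at most $T$. In the second case they belong to the same patch. Thus the cycle can pass from one footprint to another only along a further edge.

In a join, the only further edge is the edge between the heads. A cycle passes between the two footprints an even number of times. So a cycle of length at most $T$ avoids that edge and meets at most one footprint, and (P2) is inherited. Conditions (P1) and (P3) follow because the two samples do not conflict. By induction, $|D_u|\le2^t(2\ell+1)-2\ell$ at level $t$.

In Step~5, each further edge is a fake edge inside one footprint, and it restores all degrees there to two. A new cycle of length at most $T$ therefore meets only one footprint. By (P2), it contains the fake edge of that patch.
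\end{proof}

The next two lemmas concern one call of \textsc{Double} on a light list $\mathcal L_t$ with load $h$, where $t<k$. The \emph{trace} of a sample is the multiset consisting of $S_u$ and the heads $x_1,\dots,x_\ell$. Every edge deleted by the walk has a head as an endpoint. So the footprint of a sample lies within $F$-distance one of its trace. Let $\xi(v)$ be the expected multiplicity of $v$ in the trace.

\begin{lemma}\label{lem:sample}
(a) $\|\xi\|\le3b\Lambda_t/\sqrt N$.

(b) The probability that a given sample of the first kind and a given sample of the second kind are sent to the same node and conflict is at most $(4b^2\epsilon+o(1))/n$.
\end{lemma}

\begin{proof}
Let $\mu_{s,u}$ be the law of $x_s$ given the patch $u$. Put $\mu_s=\E_u\,\mu_{s,u}$ and $\sigma=\sum_{s=1}^\ell\mu_s$, so that $\xi=h+\sigma$.

(a) We count separately the visits of the head to $S_u$ and its other visits. For fixed $u$ and $v$, Lemma~\ref{lem:walk} gives
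\[
\sum_{s=1}^\ell\mu_{s,u}(v)\le\frac13+\frac{\ell b}{\sqrt n}\le1 .
\]
Hence the visits to $S_u$ contribute at most $h$ to $\sigma$. A node outside $S_u$ has the same edges in $F_u$ as in $F$. It can therefore become the head only when the walk lands on it or on one of its $F$-neighbors. With $\widehat F$ defined as in the proof of Lemma~\ref{lem:walk}, we get
\[
\sigma\le h+\widehat FP_L(\mu_0+\sigma)
\]
entrywise. Since $\mu_0\le h$ and $|\mu_0+\sigma|=\ell+1$, Lemma~\ref{lem:basic}(b) yields
\[
\|\sigma\|\le\|h\|+\tfrac14(\|h\|+\|\sigma\|)+6\beta(\ell+1)/\sqrt n .
\]
Therefore $\|\xi\|\le3\|h\|+2b\ell/\sqrt n\le3b\Lambda_t/\sqrt N$.

(b) Cut each cycle of $F$ with at least $6T$ nodes into blocks of consecutive nodes with sizes in $[3T,6T)$. A \emph{window} is the union of two consecutive blocks, or a whole cycle with fewer than $6T$ nodes. Windows have at most $12T$ nodes, and each node lies in at most two windows. Any two nodes at $F$-distance at most $T+2\le3T$ share a window. So if two samples conflict, their traces meet a common window.

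Write $\xi(B)=\sum_{v\in B}\xi(v)$. By the Cauchy--Schwarz inequality, part (a) and \eqref{eq:TN},
\[
\eta:=\sum_B\xi(B)^2\le24T\|\xi\|^2\le\frac{432b^2R\Lambda_k^2}{n_i}\le\frac{432b^2}{\ell}=o(1),
\]
where $B$ runs over the windows. Let $f_B(v)$ be the probability that $x_\ell=v$ and the trace meets $B$. Then $|f_B|\le\xi(B)$. The two samples are independent, so the probability in question is at most
\begin{equation}\label{eq:meet}
\frac1d\sum_Bf_B^{\sf T}Af_B\le\frac pd\sum_B|f_B|^2+\epsilon\sum_B\|f_B\|^2\le\frac{2\beta\eta}{n}+\epsilon\sum_B\|f_B\|^2 .
\end{equation}
The trace meets $B$ only if $S_u$ meets $B$ or $x_s\in B$ for some $s$. Condition on $u$ and apply Lemma~\ref{lem:walk} to each of these events. Writing $\mu|_B$ for the restriction of $\mu$ to $B$, we obtain
\[
\|f_B\|\le\frac{2b}{\sqrt n}\,\xi(B)+\E_u\sum_{s=1}^\ell4^{s-\ell}\,\big\|\mu_{s,u}|_B\big\| .
\]
We have $\sum_B\|\mu_{s,u}|_B\|^2\le2\|\mu_{s,u}\|^2$. Minkowski's inequality now gives
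\[
\Big(\sum_B\|f_B\|^2\Big)^{1/2}\le\frac{2b\sqrt\eta}{\sqrt n}+\sqrt2\sum_{s=1}^\ell4^{s-\ell}\Big(4^{-s}+\frac b{\sqrt n}\Big)\le\Big(\frac{4\sqrt2}3+o(1)\Big)\frac b{\sqrt n}\le\frac{2b}{\sqrt n}.
\]
Substituting this in \eqref{eq:meet} proves (b).
\end{proof}

\begin{lemma}\label{lem:double}
With probability at least $c/2$, \textsc{Double}$(\mathcal L_t)$ returns a light list.
\end{lemma}

\begin{proof}
A sample of the second kind is sent to a node with law $\mu=\mu_\ell$. By Lemma~\ref{lem:walk} and convexity, $\|\mu\|\le2b/\sqrt n$. So at least $n/(16b^2)$ nodes $v$ have $\mu(v)\ge1/(2n)$.

A sample of the first kind is sent to a node with law $\nu\ge A\mu/(\beta d)$. Since $\|A\mu-p\one\|\le2b\epsilon d/\sqrt n$, all but at most $64b^2\epsilon^2n$ nodes have $(A\mu)(v)\ge p/2$. These nodes have $\nu(v)\ge1/(4\beta n)$.

At least $n/(32b^2)$ nodes satisfy both lower bounds. Each of them receives samples of both kinds with probability at least $(1-e^{-1/2})(1-e^{-1/(4\beta)})\ge1/(4b)$. Let $X$ be the number of joins. Lemma~\ref{lem:sample}(b), summed over the $n^2$ pairs of samples, gives
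\[
\E X\ge\frac n{128b^3}-(4b^2\epsilon+o(1))\,n\ge2cn .
\]
As $X\le n$, we have $X\ge cn$ with probability at least $c$.

Let $h'(v)$ be the probability that the footprint of a sample contains $v$. Then $h'\le\widehat F\xi$, so $\|h'\|\le9b\Lambda_t/\sqrt N$. Also $|h'|\le6\cdot2^t\ell\le\Lambda_t$ by Lemma~\ref{lem:patch}. Let $\zeta(v)$ be the number of the $2n$ samples whose footprint contains $v$. By independence,
\[
\E\|\zeta\|^2\le4n^2\|h'\|^2+2n|h'|\le(19bn\Lambda_t)^2/N .
\]
By Markov's inequality, $\|\zeta\|\le27bn\Lambda_t/\sqrt{cN}$ with probability at least $1-c/2$. Each sample is used in at most one join, so the new load is at most $\zeta/X$. When both events occur, its norm is at most $C_0\Lambda_t/\sqrt N=\Lambda_{t+1}/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We use the potential $\Phi=\sum_{j=0}^\kappa\gamma^{-j}n_j$, which is at most $2n$ at the start. Suppose that Step~5 applies $a$ patches. They delete $ag$ seeds at pairwise $F$-distance more than $T$. If $i=0$, these are distinct fake edges. If $i\ge1$, they lie on distinct cycles of class $i$. In both cases $ag$ defects of class $i$ are destroyed.

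The step creates $a$ fake edges. By Lemma~\ref{lem:patch}, it creates at most $a$ cycles of length at most $T$. Every other new cycle has class at least $i+1$, and it contains one of the at most $3ag\ell$ new edges. Since $\gamma=12\ell$ and $g\ge8\gamma^\kappa$, the potential drops by at least
\[
a\big(g\gamma^{-i}-2-3g\ell\gamma^{-i-1}\big)\ge ag\gamma^{-i}/2\ge a\gamma^{-i}.
\]

Let $h$ now be the load of $\mathcal L_k$. At most $3T$ nodes are within $F$-distance $T$ of a given node. By \eqref{eq:TN}, two independent draws conflict with probability at most
\[
\sum_{\operatorname{dist}_F(v,w)\le T}h(v)h(w)\le3T\|h\|^2\le6R\Lambda_k^2/n_i .
\]
Each drawn patch is thus kept with probability at least $1/2$, and $\E a\ge q/2\ge n_i/K_0$. By the choice of $i$, the expected drop in $\Phi$ is at least $\Phi/((\kappa+1)K_0)$. As long as the algorithm continues, $\Phi\ge\gamma^{-\kappa}K_0\ge1$. It therefore stops whp within $O(\kappa K_0\log n)$ iterations. At that point $\gamma^{-j}n_j<K_0$ for every $j$, so there are at most $(\kappa+1)\gamma^\kappa K_0$ defects.

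It remains to check that an iteration is fast. List ranking gives each node its cycle in $F$ and its position on that cycle. At any time during a walk, the modified cycles consist of $O(g\ell)$ arcs of $F$ and $O(g\ell)$ new edges. So one processor can run a walk, or test two samples for a conflict, in time polynomial in $g\ell$. Matching samples at nodes, computing loads, and finding the conflicts in Step~5 reduce to sorting. By Lemma~\ref{lem:double}, whp each level needs $O(\log n)$ calls of \textsc{Double}.
\end{proof}

\subsection{Analysis of the Four Phases}

\textbf{Analysis of Phase 1:} Assign each node of $V\setminus V(M)$ to one of the seven sets $U,Y_0,W_0,\dots,W_4$, independently and uniformly. Call a node bad if it has fewer than $d/14$ neighbors in some set. By a Chernoff bound, this has probability at most $\pi_0=7e^{-d/56}$. The event shares variables with at most $\Delta=(\beta d)^2$ other such events.

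If $d\ge\ln^2n$, whp no node is bad. Otherwise we use the parallel algorithm of Moser and Tardos \cite{mt}. When $2e\pi_0(\Delta+1)\le1$, it finds an assignment with no bad event in an expected $O(\log n)$ rounds, each of which computes a maximal independent set in the dependency graph. The condition holds because $d$ is large. The dependency graph has polylogarithmic degree, so with restarts this is fast and succeeds whp.

We now replace $(d,\beta,\epsilon)$ by $(d/15,15\beta,15\epsilon)$. With these parameters $G$ is still an expander, and each of the seven sets is rich, even after one node is removed from it. By Lemma~\ref{lem:basic}(e), Theorem~\ref{thm:cover} applies to $G[U]$ with no forced edges. It also applies to $G[Y]$ with forced edges $M$, for any $Y\supseteq Y_0\cup V(M)$. Let $K\ge2$ be a common bound on the number of defects.

Compute a cover of $G[U]$. Delete its fake edges, then one edge of every remaining cycle, and then further edges until exactly $2K$ have been deleted. This leaves $2K$ disjoint paths of $G$ that cover $U$, some of which may be single nodes. Choose one end of each path, and call these ends $a_1,\dots,a_{2K}$.

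\smallskip
\textbf{Analysis of Phase 2:} We first show how to connect prescribed pairs.

\begin{lemma}\label{lem:link}
Let $W$ and $W'$ be disjoint rich sets. Suppose we are given a list of $q\le Q$ pairs, each consisting of two distinct nodes outside $W\cup W'$, in which no node occurs more than three times. A fast algorithm finds whp a path connecting each pair. The interiors of these paths are nonempty, pairwise disjoint and contained in $W\cup W'$. The total length is $O(q\log n)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the stationary distribution of the lazy walk on $G[W']$, and let $\tau$ be its mixing time. By Lemma~\ref{lem:basic}, $\pi=\Theta(1/n)$ at every node of $W'$ and $\tau=O(\log n)$. Draw $z_1,\dots,z_{2q}$ independently from $\pi$. Whp they are distinct.

For every $i<j$, draw a lazy walk of $\tau$ steps from $z_i$, conditioned to end at $z_j$. To do so, run $O(n\log n)$ walks in parallel and take the first that ends there. Averaged over $z_i$ and $z_j$, the law of this walk is at most twice the law of a stationary walk. The walks for two disjoint pairs of indices are independent, so they meet with probability $O(\tau^2/n)$. By a union bound over $O(q^4)$ choices, whp no two such walks meet. Thus any pairing of the $z_j$ can be realized by disjoint paths in $W'$.

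Call the $2q$ occurrences of nodes in the list \emph{terminals}. It now suffices to connect the terminals to the $z_j$, in any order, by disjoint paths through $W$. Form a bipartite graph whose left side consists of the terminals and a copy of $W$, and whose right side consists of the $z_j$ and another copy of $W$. Connect two vertices on opposite sides if they are adjacent in $G$ or are the two copies of one node. A perfect matching contains the required paths: start at a terminal, and repeatedly move from a left vertex to its partner.

Begin with the matching that pairs the two copies of each node of $W$, and augment it $2q$ times. All copies of $W$ stay matched. Let $X_t$ be the set of left vertices reachable from a fixed free terminal by alternating paths with at most $2t$ edges. It represents at least $|X_t|/3$ nodes of $G$. The neighbors of these nodes in $W$ have distinct partners, all in $X_{t+1}$. By Lemma~\ref{lem:basic}(b),
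\[
|X_{t+1}|\ge\min\{|X_t|/(12\epsilon^2),\ n/(16\beta^2)\}.
\]
So $X_t$ has linear size for some $t=O(\log n)$. The same holds for the search backwards from a free $z_j$. By Lemma~\ref{lem:basic}(c), an edge connects the two sets. Hence there is an augmenting path of length $O(\log n)$, and breadth-first search finds one. Each augmentation changes $O(\log n)$ edges, which gives the bound on the total length.
\end{proof}

\begin{lemma}\label{lem:router}
A fast algorithm finds whp a set $Z\subseteq W_0\cup\dots\cup W_4$ of $O(K\log^2n)$ nodes with the following structure.
\begin{enumerate}
\item[(a)] $Z$ is covered by $K$ disjoint paths of $G$, called \emph{strands}. Strand $i$ has distinct ends $\rho_{2i-1}$ and $\rho_{2i}$, called \emph{roots}. Each root $\rho_j$ is adjacent to $a_j$.
\item[(b)] There are $K-1$ node-disjoint \emph{switches}. Switch $i$ consists of a subpath of strand $i$ and a subpath of strand $i+1$. It can be \emph{flipped}: its two paths can be replaced by two disjoint paths of $G$ that cover the same nodes and pair the same four ends differently.
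\end{enumerate}
\end{lemma}

\begin{proof}
Take $K-1$ disjoint pairs of nodes in $W_0$ and list each pair three times. Apply Lemma~\ref{lem:link} with $W_1$ and $W_2$. Among the three paths for a pair, two have the same parity. We get $K-1$ disjoint even cycles of total length $O(K\log n)$.

Consider one of them, $c_1c_2\cdots c_{2r}$ with $r\ge2$. Suppose that $c_j$ and $c_{2r+2-j}$ are connected by a further path, a \emph{rung}, for each $3\le j\le r$. Together with the rungs, the edges $c_1c_2,c_3c_4,\dots,c_{2r-1}c_{2r}$ form two paths. One is the edge $c_1c_2$, and the other zigzags through all rungs from $c_{2r}$ to $c_{r+1}$. Together with the rungs, the other $r$ edges of the cycle also form two paths. One is the edge $c_1c_{2r}$, and the other zigzags from $c_2$ to $c_{r+1}$. So the cycle and its rungs form a switch, which we put in the first of these two states.

Request a route from $a_{2i-1}$ along the zigzag path of switch $i-1$, then along the edge $c_1c_2$ of switch $i$, to $a_{2i}$. For $i=1$ and $i=K$, skip the switch that does not exist. The missing parts of these routes, together with all rungs, are $O(K\log n)$ requests in which no node occurs twice. Apply Lemma~\ref{lem:link} to them with $W_3$ and $W_4$. Strand $i$ is the $i$th route with its two ends removed.
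\end{proof}

\textbf{Analysis of Phase 3:} Extend the $j$th path in $U$ by the edge $a_j\rho_j$. We call the resulting paths \emph{arms}. Each arm has a root at one end, and we call its other end its \emph{tip}. Let $Y=V\setminus(U\cup Z)$, which contains $Y_0\cup V(M)$.

\begin{lemma}\label{lem:stitch}
A fast algorithm finds whp $K$ disjoint paths of $G+M$ that contain all forced edges, whose ends are the $2K$ roots, and whose interiors together cover exactly $U\cup Y$.
\end{lemma}

\begin{proof}
Compute a cover $H$ of $G[Y]$ with at most $K$ defects. We will add $2K$ disjoint edges of $G$, called \emph{stitches}, each between a tip and a node of $Y$. The stitches belong neither to the arms nor to $H$. We use two kinds of rotation walks.

A \emph{$U$-walk} runs on the union of the arms, with landing set $U$, from a tip that is not yet stitched. When it lands on another arm, it deletes the edge that leads towards the root of that arm. This edge exists because the roots lie outside $U$. After each step there are again $2K$ arms covering $U$, each with exactly one root, which is one of its ends. The head is a tip, and all other tips remain tips, although they may now belong to different roots.

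A \emph{$Y$-walk} runs on $H$, with a landing set inside $Y_0$.

Suppose that starting nodes for both walks are given. By Lemma~\ref{lem:walk}, each walk of $\ell$ steps has at least $n/(16b^2)$ final heads that occur with probability at least $1/(2n)$. Run $O(n\log n)$ independent copies of each walk, so that whp all these heads occur. Ignore the $O(K)$ heads that are roots or stitched nodes, and at most two other specified nodes. By Lemma~\ref{lem:basic}(c), some remaining head of a $U$-walk is adjacent to some remaining head of a $Y$-walk. The two walks act on disjoint sets of nodes, so we can apply both. We do so and add the edge between their heads as a stitch.

We proceed in $K$ stages. Between stages, the stitched nodes of $Y$ have degree one in $H$ and all other nodes of $Y$ have degree two. A stage begins by deleting an unforced edge $xx'$ of $H$. It is a fake edge if there is one. Otherwise it is an edge of a cycle if there is one, and otherwise it is arbitrary. We then make two stitches, ignoring $x$ and $x'$ as final heads. The first uses $Y$-walks from $x$ with landing set $Y_0\setminus\{x'\}$. The second uses $Y$-walks from $x'$ with landing set $Y_0$. In both cases the landing set is rich, and its nodes other than the start have positive degree. The two walks restore the degrees of $x$ and $x'$, and lower the degrees of the two newly stitched nodes to one. So the invariant holds again.

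The walks create no cycles and no fake edges, and they delete no forced edges. Hence each stage lowers the total number of fake edges and cycles of $H$, unless that number is already zero. After $K$ stages, $H$ consists of $K$ paths of $G+M$. All their ends are stitched, and so are all $2K$ tips. Each path of $H$, with its two stitches and the two arms at them, is a path between two roots.

After list ranking, one processor can run a walk in polylogarithmic time. Adjacent heads are found by scanning the edges of $G$. So each of the $2K$ stitches is fast.
\end{proof}

\textbf{Analysis of Phase 4:} This phase completes the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The strands and the paths of Lemma~\ref{lem:stitch} form disjoint cycles of $G+M$ that cover $V$ and contain $M$. Every one of these cycles contains a strand. For $i=1,\dots,K-1$ in turn, test by list ranking whether the two paths of switch $i$ lie on different cycles, and flip the switch if they do. Such a flip replaces two cycles by a single cycle on the union of their nodes. After step $i$, all nodes of strands $1,\dots,i+1$ therefore lie on one cycle. At the end only one cycle remains. It is Hamiltonian, and it contains $M$ because the switches lie in $Z$.

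All four phases are fast and succeed whp. The CONGEST bound follows from Fact~\ref{fact:gl} and Lemma~\ref{lem:basic}(d).
\end{proof}

\section{Random Graphs at the Threshold}\label{sec:random}

Near the threshold, a random graph has a few nodes of very low degree. We replace each of them by a forced edge.

\subsection{The Algorithm}

Let $\bar d=2m/n$. Call a node \emph{small} if its degree is less than $\bar d/100$.
\begin{enumerate}
\item Each small node picks two of its neighbors and tells each the identifier of the other. Let $M$ be the set of these pairs.
\item The other nodes run the algorithm of Theorem~\ref{thm:general} on the graph $G'$ that they induce, with forced edges $M$.
\item Each forced edge is replaced by the path of length two through its small node.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:random}
Let $G$ be as in Theorem~\ref{thm:random}. With probability $1-o(1)$, all of the following hold.
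\begin{enumerate}
\item[(a)] All degrees lie in $[2,10\bar d]$.
\item[(b)] No two small nodes are within distance four of each other.
\item[(c)] $\|A-p_-J\|=o(\bar d)$ for some real $p_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $G(n,p)$, put $p_-=p_+=p$ and $G_-=G_+=G$. For the process, put $np_-=\ln n$ and $np_+=\ln n+2\ln\ln n$. The threshold for minimum degree two is $np=\ln n+\ln\ln n$. So in the usual coupling, with $G_\pm$ distributed as $G(n,p_\pm)$, we have $G_-\subseteq G\subseteq G_+$ with probability $1-o(1)$. In both cases $\bar d=(1+o(1))np_-$ and the minimum degree is at least two. The upper bound in (a) follows from a Chernoff bound.

For (b), a binomial variable with $n-O(1)$ trials and success probability $p_-$ is at most $np_-/50$ with probability at most $e^{-0.9np_-}$. Consider the paths of length at most four in $G_+$ both of whose ends have at most $np_-/50$ neighbors in $G_-$ outside the path. Their expected number is at most $4n(np_+)^4e^{-1.8np_-}$. This is $o(1)$ because $np_-\ge\ln n$.

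For (c), Theorem~5.2 of \cite{lr} states that if $np_-\ge\ln n$, then whp the adjacency matrix $A_-$ of $G_-$ satisfies $\|A_--\E A_-\|=O(\sqrt{np_-})$. Here $\E A_-=p_-(J-I)$. For the process, $\|A-A_-\|$ is at most the maximum degree of $G_+\setminus G_-$. This is a random graph of expected degree at most $2\ln\ln n$, so whp its maximum degree is $O(\ln n/\ln\ln n)=o(\bar d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Assume the conclusions of Lemma~\ref{lem:random}. Consider the triples formed by a small node and its two chosen neighbors. By (b), they are disjoint, the chosen neighbors are not small, and no node has neighbors in two different triples. So $G'$ has at least $n/2$ nodes, and each of them has at least $\bar d/100-3\ge\bar d/200$ neighbors in $G'$ outside $V(M)$. By (a) and (c), $G'$ is a $(\bar d/200,\,2000,\,o(1))$-expander in which the complement of $V(M)$ is rich. Its diameter is $O(\log n)$, so its nodes can count its nodes and edges in $O(\log n)$ rounds. Theorem~\ref{thm:general} now applies, and Step~3 turns its output into a Hamiltonian cycle of $G$.
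\end{proof}

\section{Conclusion}\label{sec:conc}

A large constant spectral ratio $d/\lambda$ is enough for a regular network to compute a Hamiltonian cycle in $n^{o(1)}$ rounds with short messages. Neither independent edges nor growing degrees are needed. The same algorithm covers random graphs from the moment they become Hamiltonian.

Three questions remain. First, our constant $C$ is large, so we do not cover graphs of small degree such as random cubic graphs, or graphs with an arbitrary constant spectral gap. Lemma~\ref{lem:walk} loses a factor of three in each step, and a smaller gap would call for a different analysis. Second, the bound $Q$ comes from balancing the number of length classes against their ratio in the Cover algorithm. A covering algorithm with polylogarithmic depth, nearly linear work and polylogarithmically many defects would lower the round complexity to $2^{O(\sqrt{\log n})}$. Third, going below that bound would require either faster routing on expanders or an algorithm that avoids Fact~\ref{fact:gl}. We do not know whether polylogarithmically many rounds suffice, even for $G(n,p)$ with $p=c\ln n/n$.

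\end{document}
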